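# Hyperintensional Intention from Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khaitovich and Özgün argue that modeling decision problems as partitions of logical space overgenerates validities, and they propose a hyperintensional logic of intention, $\mathsf{Log}$, to replace it. We determine how far this separation can be pushed. It does not extend to any schematic principle: $\mathsf{Log}$ consists of exactly the formulas all of whose Boolean substitution instances are valid in the subject-matter version of the partition semantics. We then find the cost of recovering $\mathsf{Log}$ from partitions. The least number of atoms in a substitution that embeds the whole $n$-atom fragment is $n+1+\lceil\log_2 n\rceil$. With $n+r$ atoms, where $1+\log_2 n\le r\le n$, the optimal worst-case growth in the number of worlds is by a factor $\Theta(n/(r-\log_2 n))$. If a parthood connective is added, the schematic difference between the semantics comes down to one scheme, and over the models of that scheme the cost rises to $n^2/2+\Theta(n)$ atoms. Finally, we axiomatize the logic of world-dependent partitions. Satisfiability in its definedness fragment is ExpTime-complete, whereas in the same fragment of $\mathsf{Log}$ it is NP-complete.

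## 1 Introduction

An agent may intend one of two necessarily equivalent things without intending the other. In an example of Khaitovich and Özgün [11], a citizen intends to pay her taxes. She knows that they are paid just in case the monarch spends them on ceremonies, yet she does not intend the spending. Such cases are an acute form of the *problem of side-effects*.

A natural explanation is that intentions are restricted by the agent's *decision problem*. Beddor and Goldstein [2] model a decision problem as a partition of logical space. In the finer of their two proposals, the subject matter of whatever is intended must be a part of that partition. Khaitovich and Özgün observe that necessarily equivalent *atomic* sentences are still interchangeable on this proposal. They replace partitions by unstructured objects ordered by parthood, and they axiomatize the resulting logic, $\mathsf{Log}$.

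Which sentences count as atomic is a choice made in formalizing an example. The case against partitions would therefore be much stronger if it rested on a *schematic* principle, one that partitions validate whatever formulas are put for its letters. We show that there is no such principle beyond the theorems of $\mathsf{Log}$ (Theorem 1). Once the atoms are suitably analyzed as compound formulas, partitions reproduce every pattern of intention that $\mathsf{Log}$ allows.

What remains is a difference in cost, and our main results measure it.

- An analysis of $n$ atoms that works for all formulas over them needs $1+\lceil\log_2 n\rceil$ extra atoms, and this many suffice. There is a trade-off between extra atoms and extra worlds, which we determine up to a constant factor (Theorem 2).
- If the language can also express parthood, one further scheme is schematically valid on partitions. Granting that scheme, the optimal number of atoms is $n^2/2+\Theta(n)$ (Theorem 3).
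- With unanalyzed atoms and world-dependent partitions, a single axiom accounts for all the overgeneration. It raises the complexity of satisfiability for statements about definedness from NP to ExpTime (Theorems 4 and 5).

Schematic validity has been studied for inquisitive logic [5] and public announcement logic [10], and we borrow the question from there. Fritz and Lederman [9] axiomatize a logic of awareness based on world-dependent partitions. Their operator applies to sets of worlds, so it respects logical equivalence. Our witnessing pairs of worlds come from the theory of functional dependencies [1, 3, 6]. That theory bounds the size of a table representing one given family of dependencies. Here a single substitution has to serve all families and all assignments of truth values at once. We know of no earlier bounds for this problem.

Section 2 recalls the two semantics, Section 3 recovers $\mathsf{Log}$ from partitions, and Section 4 states the bounds. The longer proofs are in the appendices.

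## 2 Two Ways of Formalizing Decision Problems

Let $\mathsf{Prop}$ be a countably infinite set of atoms. The Boolean formulas $\alpha\in\mathcal L_{CPL}$ are built from atoms and $\top$ by $\neg,\wedge,\vee$, and $Var(\alpha)$ is the set of atoms in $\alpha$. The language $\mathcal L$ is given by
$$\varphi::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\boxplus\varphi\mid I\alpha .$$
Here $I\alpha$ says that the agent intends that $\alpha$. In both semantics the connectives are classical, and $\boxplus\varphi$ says that $\varphi$ holds at every world. We put $\Diamond:=\neg\boxplus\neg$ and $D\alpha:=I(\alpha\vee\neg\alpha)$. The latter will say that $\alpha$ is *defined* on the agent's decision problem.

We write $\mathcal L(X)$ for the formulas whose atoms lie in $X$, and $2^X$ for the set of assignments of truth values to $X$. For finite $X$ and $u\in 2^X$, the conjunction of literals describing $u$ is $\hat u$.

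**Definition 1 (Problem-sensitive models [11]).** A *problem-sensitive model* is a tuple $(W,R,(P,\oplus,s),f,V)$, where:

- $W\neq\emptyset$, $R$ is a serial relation on $W$, and $V$ is a valuation;
- $(P,\oplus)$ is a join-semilattice of decision problems in which every subset has a join;
- $f:W\to P$ gives the problem faced at each world;
- $s(p)$ is an upward closed subset of $P$ for each atom $p$.

The map $s$ extends to $\mathcal L_{CPL}$ by $s(\top)=P$, $s(\neg\alpha)=s(\alpha)$, $s(\alpha\vee\beta)=s(\alpha)\cap s(\beta)$ and $s(\alpha\wedge\beta)=\{a\oplus b: a\in s(\alpha),\,b\in s(\beta)\}$. The formula $I\alpha$ holds at $w$ iff $\alpha$ holds throughout $R(w)$ and $f(w)\in s(\alpha)$.

The pointwise join of two upward closed sets is their intersection (cf. [11, Appendix A]). So, putting $B_a=\{p:a\in s(p)\}$ and $A(w)=B_{f(w)}$, we have
$$a\in s(\alpha)\iff Var(\alpha)\subseteq B_a,\qquad\quad w\models D\alpha\iff Var(\alpha)\subseteq A(w).$$
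Thus $A(w)$ behaves like an awareness set generated by atoms [7]. Every function $A:W\to\mathcal P(\mathsf{Prop})$ arises in this way: take $P=\mathcal P(\mathsf{Prop})$, $s(p)=\{a:p\in a\}$ and $f=A$.

Let $\overline\alpha=\bigwedge_{p\in Var(\alpha)}(p\vee\neg p)$. The system $\mathsf{Log}$ extends classical logic and $\mathsf{S5}$ for $\boxplus$ by the schemes
$$I\top,\qquad I\alpha\to I\overline\alpha,\qquad I\alpha\to\neg I\neg\alpha,\qquad (I\alpha\wedge I\beta)\leftrightarrow I(\alpha\wedge\beta),$$
$$\boxplus(\alpha\to\beta)\to((I\alpha\wedge I\overline\beta)\to I\beta).$$
It is sound and strongly complete for problem-sensitive models [11, Theorem 2].

We turn to partitions. Write $\Pi\sqsubseteq\Pi'$ if every cell of $\Pi$ is a union of cells of $\Pi'$. Following Lewis [13], subject matters are partitions too. The *subject matter* $sm(\alpha)$ puts two worlds in the same cell iff they agree on $Var(\alpha)$. This is the closed form of the recursive definition in [2, Section 6] and [11, Section 3].

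**Definition 2 (Partition models).** A *partition model* is a tuple $(W,R,\Pi,V)$, where $W,R,V$ are as above and $\Pi_w$ is a partition of $W$ for each $w\in W$. The formula $I\alpha$ holds at $w$ iff $\alpha$ holds throughout $R(w)$ and $sm(\alpha)\sqsubseteq\Pi_w$.

So $D\alpha$ holds at $w$ iff every atom of $\alpha$ is constant on every cell of $\Pi_w$.

The presentation in [11, Section 3] fixes one partition and one set of conative alternatives. We let both vary with the world, to match Definition 1. Theorems 1–3 also hold when both are fixed, with $\mathsf{Log}$ replaced by the logic of the models in which $R(w)$ and $f(w)$ are constant. The constructions preserve constancy, and the lower bounds use only constant models.

## 3 Recovering Hyperintensional Intention from Partitions

**Example 1 (The taxpayer again).** Let $p$ say that the taxes are paid and $q$ that they are spent on ceremonies. The formula $\boxplus(p\leftrightarrow q)\wedge Ip\wedge\neg Iq$ has a problem-sensitive model but no partition model.

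Now read $q$ as $b\vee c$: the money goes to a banquet or to a coronation. Take three worlds $w_0,w_b,w_c$, whose sets of true atoms are $\emptyset$, $\{p,b\}$ and $\{p,c\}$. Let the decision problem be $\{\{w_0\},\{w_b,w_c\}\}$ and the conative alternatives be $w_b,w_c$. Then $\boxplus(p\leftrightarrow b\vee c)\wedge Ip\wedge\neg I(b\vee c)$ holds, since the citizen's problem does not settle which ceremony takes place.

That subject matters can distinguish equivalent compound formulas is known from [2, 11]. Our question is whether one reading of the atoms can do this for every example at once.

**Definition 3 (Analyses).** An *analysis* of $X\subseteq\mathsf{Prop}$ is a substitution $\sigma:X\to\mathcal L_{CPL}$.

- It is *faithful* if, for all $\varphi\in\mathcal L(X)$, we have $\vdash_{\mathsf{Log}}\varphi$ iff $\sigma\varphi$ is valid on partition models.
- Its *overhead* $K(\sigma)$ is the least integer $K$ with the following property. Whenever $\varphi\in\mathcal L(X)$ is satisfied in a problem-sensitive model with $k<\infty$ worlds, $\sigma\varphi$ is satisfied in a partition model with at most $Kk$ worlds. If there is no such integer, $K(\sigma)=\infty$.

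A formula $\varphi$ is *schematically valid* on partition models if $\sigma\varphi$ is valid on them for every analysis $\sigma$ of its atoms.

Given $\sigma$, put
$$Y_p=Var(\sigma p),\qquad Y_A=\bigcup_{p\in A\cap X}Y_p,\qquad Y=Y_X .$$
We say that $\sigma$ *uses* $|Y|$ atoms. Define $F:2^Y\to 2^X$ by letting $F(y)(p)$ be the value of $\sigma p$ under $y$. A set $Z\subseteq 2^Y$ *separates $q$ from $A$* if two of its members agree on $Y_A$ and do not agree on $Y_q$.

The next two lemmas pass between the two kinds of model.

**Lemma 1.** For every analysis $\sigma$ of $X$ and every partition model $\mathcal N$, there is a problem-sensitive model $\mathcal N^\sigma$ on the same worlds such that, for all $\varphi\in\mathcal L(X)$, we have $\mathcal N^\sigma,w\models\varphi$ iff $\mathcal N,w\models\sigma\varphi$.

*Proof.* Extend $\sigma$ by the identity outside $X$. Keep $R$, and make $p$ true where $\sigma p$ is true in $\mathcal N$. Let $P$ be the complete lattice of all partitions of $W$, ordered by $\sqsubseteq$. Put $f(w)=\Pi_w$ and $s(p)=\{\Pi:sm(\sigma p)\sqsubseteq\Pi\}$. Since $Var(\sigma\alpha)=\bigcup_{p\in Var(\alpha)}Var(\sigma p)$, we get
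$$s(\alpha)=\{\Pi:sm(\sigma\alpha)\sqsubseteq\Pi\}.\tag{1}$$
The claim follows by induction on $\varphi$. ∎

**Lemma 2.** Let $\sigma$ be an analysis of $X$ and $\mathcal M$ a problem-sensitive model. For each world $w$, let $u_w\in2^X$ be the assignment at $w$ and let $\emptyset\ne Z_w\subseteq F^{-1}(u_w)$. Suppose that $\bigcup_v Z_v$ separates $q$ from $A(w)$ for all $w$ and all $q\in X\setminus A(w)$.

Then there is a partition model $\mathcal N$ on $W'=\{(w,y):y\in Z_w\}$ such that $y$ gives the values of $Y$ at $(w,y)$ and, for all $\varphi\in\mathcal L(X)$,
$$\mathcal N,(w,y)\models\sigma\varphi\iff\mathcal M,w\models\varphi .$$

*Proof.* Make the atoms outside $Y$ false. Let $(w,y)\,R'\,(v,y')$ iff $wRv$, and let $\Pi_{(w,y)}$ partition $W'$ by agreement on $Y_{A(w)}$. The relation $R'$ is serial because each $Z_v$ is non-empty. Also, $\sigma p$ holds at $(w,y)$ iff $p$ holds at $w$.

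If $p\in A(w)\cap X$, then $sm(\sigma p)\sqsubseteq\Pi_{(w,y)}$ by construction. If $p\in X\setminus A(w)$, a separating pair gives two worlds in one cell that disagree on $Y_p$. Hence $sm(\sigma\alpha)\sqsubseteq\Pi_{(w,y)}$ iff $Var(\alpha)\subseteq A(w)$. The first projection maps $W'$ onto $W$ and $R'(w,y)$ onto $R(w)$, so induction on $\varphi$ completes the proof. ∎

**Theorem 1.**

1. Let $\sigma$ be an analysis of $X$ whose sets $Y_p$ are pairwise disjoint. Suppose that each $\sigma p$ is true under at least two assignments to $Y_p$ and false under at least two. Then $K(\sigma)\le2$. Moreover, for $\Gamma\cup\{\varphi\}\subseteq\mathcal L(X)$, we have $\Gamma\vdash_{\mathsf{Log}}\varphi$ iff $\sigma\varphi$ follows from $\sigma\Gamma$ on partition models.
2. A formula of $\mathcal L$ is a theorem of $\mathsf{Log}$ iff it is schematically valid on partition models.

*Proof.* (1) Take a problem-sensitive model. For each world $w$, disjointness lets us choose some $y_w\in F^{-1}(u_w)$. For every $p\in X\setminus A(w)$, replace the restriction of $y_w$ to $Y_p$ by a different assignment that gives $\sigma p$ the same value. Call the result $y'_w$. Lemma 2 applies with $Z_w=\{y_w,y'_w\}$, so $K(\sigma)\le 2$. By Lemmas 1 and 2, a set of formulas has a problem-sensitive model iff its image under $\sigma$ has a partition model. Now use the soundness and strong completeness of $\mathsf{Log}$.

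(2) Theorems of $\mathsf{Log}$ are schematically valid by Lemma 1. For the converse, apply (1) to the analysis $p_i\mapsto(p_{2i-1}\leftrightarrow p_{2i})$. ∎

So if each basic sentence has its own vocabulary, two ways of being true and two ways of being false, partitions give exactly $\mathsf{Log}$. The theorem does not say that the sentences of a given example *should* be so analyzed. It says that any objection to partitions based on their validities in $\mathcal L$, and not also applying to $\mathsf{Log}$, must assume that they should not.

## 4 The Cost of Partitions

### 4.1 Atoms and worlds

The analysis $p_i\mapsto(p_{2i-1}\leftrightarrow p_{2i})$ doubles the number of atoms and at most doubles the number of worlds. One can save atoms by sharing them between the formulas $\sigma p$, but only by adding worlds. Let $K(n,r)$ be the least overhead of an analysis of $n\geq1$ atoms that uses at most $n+r$ atoms.

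**Theorem 2.**

1. The least number of atoms used by a faithful analysis of $n$ atoms is $n+1+\lceil\log_2n\rceil$.
2. Let $r$ be an integer with $\delta:=r-\log_2n\ge1$. Then
$$\frac{2n}{\lceil\delta+\log_2\delta\rceil}\Big(1-\frac rn-\frac1{2\delta}\Big)\;\le\;K(n,r)\;\le\;2\Big\lceil\frac n{\lfloor\delta\rfloor}\Big\rceil .$$
Furthermore, $K(n,r)=\Theta(n/\delta)$ uniformly for $r\le n$, and $K(n,n)=2$. If $\delta\to\infty$ and $r=o(n)$, then $K(n,r)=(2+o(1))\,n/\delta$.

The proof is in Appendix A. The lower bounds put no restriction on the length of the formulas $\sigma p$ or on how they share atoms. They come from formulas that have one-world problem-sensitive models. For instance, with the minimum number of atoms, some such formula needs $\Omega(n)$ worlds after analysis.

The bounds do depend on the analysis being fixed in advance. If it may be tailored to a model, one extra atom $z$ suffices. Fix a world $w_0$, and let $\sigma p$ be $z\wedge p$ if $p$ is false at $w_0$ and $z\to p$ otherwise. Put into each $Z_w$ the extension of $u_w$ that makes $z$ true, add to $Z_{w_0}$ all assignments that make $z$ false, and apply Lemma 2.

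### 4.2 Making parthood expressible

Khaitovich and Özgün have a second objection to partitions: they make parthood between problems extensional. A ticket clerk may decide which ticket to sell without deciding the platform of departure, although the ticket determines the platform. The language $\mathcal L$ does not speak of parthood directly, so one might hope for a stronger separation from a language that does.

**Definition 4 (Parthood).** The language $\mathcal L^\preceq$ extends $\mathcal L$ by formulas $\alpha\preceq\beta$, read as "deciding whether $\alpha$ is part of deciding whether $\beta$". Such a formula holds in a problem-sensitive model iff $s(\beta)\subseteq s(\alpha)$. It holds in a partition model iff $sm(\alpha)\sqsubseteq sm(\beta)$.

There is now a scheme that is valid on partition models and fails in some problem-sensitive ones:
$$(\alpha\preceq\top)\to(\boxplus\alpha\vee\boxplus\neg\alpha).\tag{Reg}$$
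It says that whatever is defined on every decision problem is non-contingent. Call a problem-sensitive model *regular* if it satisfies all instances of (Reg). Equivalently, every atom $p$ with $s(p)=P$ has a constant truth value.

Call an analysis of $X$ *$\preceq$-faithful* if each $\varphi\in\mathcal L^\preceq(X)$ is valid on regular models iff $\sigma\varphi$ is valid on partition models.

**Theorem 3.**

1. A formula of $\mathcal L^\preceq$ is schematically valid on partition models iff it is valid on regular problem-sensitive models.
2. The least number $m(n)$ of atoms used by a $\preceq$-faithful analysis of $n$ atoms satisfies
$$\binom n2+n\;\le\;m(n)\;\le\;\binom n2+4n .$$
3. No analysis of infinitely many atoms is $\preceq$-faithful.

The proof is in Appendix B. Thus (Reg), which does not mention intention, is the whole schematic difference. The cost changes much more: the number of extra atoms grows from logarithmic to quadratic.

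### 4.3 Axiomatization and complexity

Suppose now that the atoms are taken at face value. Partition models validate
$$\big(\boxplus(q\leftrightarrow\alpha)\wedge D\alpha\big)\to Dq\qquad(q\in\mathsf{Prop},\ \alpha\in\mathcal L_{CPL}).\tag{Ext}$$
The taxpayer violates an instance in which $\alpha$ is an atom. The clerk violates one in which $q$ specifies the platform and $\alpha$ is a disjunction of tickets. Every other overgenerated validity follows from instances of the same kind.

**Theorem 4.** Adding the instances of (Ext) as axioms to $\mathsf{Log}$, with modus ponens and $\boxplus$-necessitation as the rules, gives a sound and strongly complete system for $\mathcal L$ on partition models.

This one axiom is computationally expensive. Let $\mathcal L_D$ be the *definedness fragment* of $\mathcal L$, in which $I$ occurs only in formulas $D\alpha$. Truth in this fragment is independent of $R$, so it isolates the contribution of decision problems.

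**Theorem 5.**

1. Satisfiability for $\mathcal L_D$ is NP-complete on problem-sensitive models and ExpTime-complete on partition models.
2. For each $k\geq1$, some formula of $\mathcal L_D$ with $O(k)$ symbols has a one-world problem-sensitive model and has partition models, but none with fewer than $2^k$ worlds.

Both theorems are proved in Appendix C. Unlike Theorems 1–3, they rely on the partition being allowed to vary with the world.

## 5 Conclusions and Future Work

In the language of [11], the separation between unstructured decision problems and partitions cannot be strengthened to a schematic one. Unstructured problems have a provable advantage of another kind. They need fewer atoms and fewer worlds, and they make reasoning about definedness easier unless NP equals ExpTime.

Two quantitative questions remain. One is the linear term of $m(n)$. The other is the sharp constant in $K(n,r)$ when $\delta$ is bounded or $r$ is proportional to $n$. Our proofs also use the restriction of $I$ to Boolean formulas. Whether higher-order intentions separate the two approaches schematically will depend on what subject matter is assigned to $I\alpha$.

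## A Proof of Theorem 2: Atoms and Worlds

Fix an analysis $\sigma$ of a set $X$ of $n\ge1$ atoms. For $u\in2^X$ and $A\subseteq X$, a *witness* for $(u,A)$ is a non-empty set $Z\subseteq F^{-1}(u)$ that separates every $q\in X\setminus A$ from $A$.

**Lemma 3.** The analysis $\sigma$ is faithful iff every pair $(u,A)$ has a witness. Moreover, $K(\sigma)\le K$ iff every pair has a witness of size at most $K$. In particular, $\sigma$ is faithful iff $K(\sigma)<\infty$.

*Proof.* The formula
$$\chi=\boxplus\hat u\wedge\bigwedge_{p\in A}Dp\wedge\bigwedge_{q\in X\setminus A}\neg Dq$$
has a one-world problem-sensitive model. Suppose that $\sigma\chi$ holds at a world $w$ of a partition model, and let $Z$ be the set of assignments to $Y$ that occur in that model. Then $Z\subseteq F^{-1}(u)$. The atoms of $Y_A$ are constant on every cell of $\Pi_w$. For each $q\in X\setminus A$, some atom of $Y_q$ varies on some cell. So $Z$ is a witness, and its size is at most the number of worlds. This proves both left-to-right directions.

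Conversely, given a problem-sensitive model, apply Lemma 2 with $Z_w$ a smallest witness for $(u_w,A(w)\cap X)$. This bounds the overhead and, together with Lemma 1, gives faithfulness. Finally, every witness has size at most $2^{|Y|}$. ∎

An atom is *private* to $q$ if it lies in $Y_q$ and in no other $Y_p$. A witness for $(u,X\setminus\{q\})$ contains two distinct assignments that differ only on atoms private to $q$. Hence, if $\sigma$ is faithful, every $q$ has a private atom and $K(\sigma)\ge2$.

Both lower bounds follow from one counting argument.

**Lemma 4.** Let $S\subseteq Y$ and $J\subseteq X$ be such that, for each $q\in J$, the set $Y_q\setminus S$ consists of a single atom $t_q$. Suppose that for every $u\in2^X$ there is a set $Z_u\subseteq F^{-1}(u)$ of size at most $K$ in which, for each $q\in J$, two members agree on $S$ and differ on $t_q$. Then, for every integer $d\ge0$,
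$$|J|\le\frac{dK}2+2^{|S|-d-1}.$$

*Proof.* For $z\in2^S$, let $C(z)$ be the set of those $q\in J$ for which $z$ fixes the value of $\sigma q$, whatever the value of $t_q$. Say that $u\in2^X$ *fits* $z$ if $u(q)$ is this fixed value for all $q\in C(z)$. A uniformly random $u$ fits $z$ with probability $2^{-|C(z)|}$.

Fix $u$, and let $T$ be the set of those $z\in2^S$ that are extended by at least two members of $Z_u$. Then $|T|\le K/2$. Since $Z_u\subseteq F^{-1}(u)$, the assignment $u$ fits every $z\in T$. For $q\in J$, the two members provided by the hypothesis give $\sigma q$ the same value, so their common restriction $z\in T$ has $q\in C(z)$. Therefore
$$|J|\le\sum_{z\in T}|C(z)|\le\frac{dK}2+\sum_{z:\ u\text{ fits }z}\max(|C(z)|-d,\,0).$$
Now average over $u$. We have $i\,2^{-i}\le\frac12$ for every integer $i\ge0$, and so $\max(c-d,0)\,2^{-c}\le2^{-d-1}$ for every integer $c\geq 0$. Hence each of the $2^{|S|}$ assignments $z$ contributes at most $2^{-d-1}$ to the average. ∎

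*Proof of Theorem 2.*

**The upper bounds.** Let $\ell=\lceil\log_2n\rceil$ and $d=r-\ell=\lfloor\delta\rfloor\ge1$. Split $X$ into $\lceil n/d\rceil\le2^\ell$ blocks of size at most $d$. Take $\ell$ selector atoms, $d$ data atoms $g_1,\dots,g_d$, and an atom $t_p$ for each $p\in X$. These are $n+r$ atoms in all.

Give each block $b$ its own assignment to the selector atoms, described by a conjunction of literals $\lambda_b$. If $p$ is the $i$th member of $b$, put
$$\sigma p=(\lambda_b\wedge g_i)\vee(\neg\lambda_b\wedge t_p).$$

Fix $(u,A)$. For each block $b$, choose an assignment $y_b$ that satisfies $\lambda_b$, copies the values of $u$ on $b$ to the data atoms, and gives each $t_p$ the value $u(p)$. Obtain $y'_b$ from $y_b$ by flipping $t_q$ for all $q\in b\setminus A$. Both assignments lie in $F^{-1}(u)$. They agree on $Y_A$, and they disagree on $Y_q$ for each $q\in b\setminus A$.

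These assignments together form a witness, so $K(\sigma)\le2\lceil n/d\rceil$ by Lemma 3. Taking $r=\ell+1$ gives the upper bound in (1).

**The lower bound in (1).** Let $\sigma$ be faithful and put $r=|Y|-n$. Let $S$ be the set of atoms of $Y$ that are private to no $q$. Let $J$ be the set of those $q$ that have exactly one private atom, and put $j=|J|$. Every other $q$ has at least two private atoms, so
$$r\ge|S|+n-j .$$
If $j=0$, then $2^r\ge2^n\ge2n$.

Suppose $j\geq 1$. The witnesses for the pairs $(u,X\setminus\{q\})$ show that Lemma 4 applies with $Z_u=F^{-1}(u)$. Taking $d=0$ gives $2^{|S|}\ge2j$. Thus
$$2^r\ge2j\cdot2^{n-j}\ge2j(n-j+1)\ge2n .$$
In both cases $r\ge1+\lceil\log_2n\rceil$.

**The lower bound in (2).** Let $\sigma$ use at most $n+r$ atoms and have overhead $K<\infty$. Choose a private atom $t_q$ for each $q\in X$, and let $S$ consist of the remaining atoms of $Y$. Then $|S|\le r$.

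For each atom of $S$, pick some $p$ such that $Y_p$ contains it. The chosen elements form a set $A$ with $|A|\le r$ and $S\subseteq Y_A$. Apply Lemma 4 with $J=X\setminus A$ and with $Z_u$ a witness for $(u,A)$ of size at most $K$. For $d=\lceil\delta+\log_2\delta\rceil$ we obtain
$$n-r\le\frac{dK}2+2^{r-d-1}\le\frac{dK}2+\frac n{2\delta},$$
which rearranges to the stated bound.

**The remaining claims.** If $r\le n$, the upper bound is at most $6n/\delta$. If $r\le n/4$, the lower bound is at least $n/(6\delta)$. If $r>n/4$, then $n/\delta$ is bounded by an absolute constant, and $K(n,r)\ge2$. This proves $K(n,r)=\Theta(n/\delta)$.

Theorem 1 gives $K(n,n)\le2$, so equality holds. When $\delta\to\infty$ and $r=o(n)$, both displayed bounds are $(2+o(1))\,n/\delta$. ∎

## B Proof of Theorem 3: Parthood

First note that Lemma 1 extends to $\mathcal L^\preceq$. By equation (1), $s(\beta)\subseteq s(\alpha)$ holds in $\mathcal N^\sigma$ iff $sm(\sigma\alpha)\sqsubseteq sm(\sigma\beta)$ holds in $\mathcal N$. The model $\mathcal N^\sigma$ is also regular: if $s(p)=P$, then $sm(\sigma p)\sqsubseteq\{W\}$, so $\sigma p$ has a constant value. Hence every formula valid on regular models is schematically valid on partition models.

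The next lemma gives the converse, and so proves (1) as well as the upper bound in (2).

**Lemma 5.** Every set $X$ of $n$ atoms has a $\preceq$-faithful analysis that uses $\binom n2+4n$ atoms.

*Proof.* Take atoms $v_p,m_p,x_p,t_p$ for each $p\in X$, and an atom $x_{pq}=x_{qp}$ for each pair of distinct $p,q\in X$. Put
$$Y_p=\{v_p,m_p,x_p,t_p\}\cup\{x_{pq}:q\ne p\},\qquad\sigma p=v_p\wedge\bigwedge_{\xi\in Y_p}(\xi\vee\neg\xi).$$

Let $\mathcal M$ be a regular model, and fix a world $w_0$. Put
$$\mathcal B=\{B_a\cap X:a\in P\},\qquad J=\{p\in X:s(p)\ne P\}.$$
Each $p\in X\setminus J$ belongs to every $B\in\mathcal B$ and has a constant value in $\mathcal M$.

We define an assignment $y_w$ for each world $w$, and two assignments $y_{B,0},y_{B,1}$ for each $B\in\mathcal B$. Each carries a *tag* $(\mu,c)\in\{0,1\}\times2^J$. The tag of $y_w$ is $(0,u_w|_J)$. The tag of $y_{B,\varepsilon}$ is $(1,c)$, where $c$ is the indicator function of $B\cap J$. The values are as follows.

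- The atom $v_p$ has value $u_w(p)$ in $y_w$, and value $u_{w_0}(p)$ in $y_{B,\varepsilon}$.
- If the tag is $(\mu,c)$, then $m_p=\mu$ and $x_p=c(p)$ for all $p\in J$, and $x_{pq}=c(p)+c(q)\bmod2$ for all distinct $p,q\in J$.
- The atom $t_p$ is true exactly in those $y_{B,1}$ with $p\notin B$.
- All remaining values are $0$.

Let $Z$ be the set of these assignments. It has three properties.

(a) If $p\notin J$, all members of $Z$ agree on $Y_p$.

(b) If $p\in J$, the values on $Y_p$ determine the tag. Indeed, $\mu=m_p$, $c(p)=x_p$, and $c(q)=x_p+x_{pq}\bmod2$ for the other $q\in J$.

(c) The tag determines the values of all atoms other than the $t_q$.

*Claim.* For $E\subseteq X$ and $q\in X$, the set $Z$ separates $q$ from $E$ iff some $B\in\mathcal B$ includes $E$ and omits $q$.

Given such a $B$, the pair $y_{B,0},y_{B,1}$ does the separating. Conversely, suppose two members of $Z$ agree on $Y_E$ and disagree on $Y_q$. By (a), $q\in J$.

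If $E\cap J=\emptyset$, take any $B\in\mathcal B$ that omits $q$. One exists because $q\in J$, and it includes $E$. Otherwise the two members have the same tag by (b), so they differ on $t_q$ by (c). One of them is therefore $y_{B,1}$ for some $B$ with $q\notin B$. The tag determines $B$, so the other is $y_{B,0}$. They agree on $t_p$ for each $p\in E$, and hence $E\subseteq B$. This proves the claim.

Put $Z_w=\{y_w\}$ for $w\ne w_0$, and let $Z_{w_0}$ consist of $y_{w_0}$ and all the $y_{B,\varepsilon}$. Since $A(w)\cap X\in\mathcal B$ for every $w$, the claim shows that Lemma 2 applies.

In the resulting model, $sm(\sigma\alpha)\sqsubseteq sm(\sigma\beta)$ holds iff $Z$ separates no $q\in Var(\alpha)$ from $Var(\beta)$. By the claim, this holds iff every $B\in\mathcal B$ that includes $Var(\beta)$ includes $Var(\alpha)$, that is, iff $s(\beta)\subseteq s(\alpha)$. So the induction in Lemma 2 extends to $\mathcal L^\preceq(X)$. Hence, if $\varphi$ fails in a regular model, $\sigma\varphi$ fails in a partition model. ∎

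**Lemma 6.** If $\sigma$ is a $\preceq$-faithful analysis of a set $X$ of $n$ atoms, then $|Y|\ge n(n+1)/2$, and $|Y_p|\ge n$ for every $p\in X$.

*Proof.* For $\xi\in Y$, let $H(\xi)=\{p\in X:\xi\in Y_p\}$. For non-empty $J\subseteq X$, consider
$$\varphi_J=\bigwedge_{p\in X\setminus J}(p\preceq\top)\;\wedge\bigwedge_{p,q\in J}(p\preceq q)\;\wedge\bigwedge_{u\in2^J}\Diamond\hat u .$$
This formula has a regular model. Take $W=2^J$, with the atoms outside $J$ false everywhere. Take $P=\{0<1\}$, with $s(p)=\{1\}$ for $p\in J$ and $s(p)=P$ otherwise. Let $R$ be universal and $f$ constant.

So $\sigma\varphi_J$ has a partition model. By the first conjunct, an atom $\xi\in Y$ can vary in that model only if $H(\xi)\subseteq J$. Fix $p\in J$. By the second conjunct, the values on $Y_p$ determine the value of $\sigma q$ for every $q\in J$. By the third, at least $2^{|J|}$ assignments to $Y_p$ must then occur.

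Hence at least $|J|$ atoms $\xi$ satisfy $p\in H(\xi)\subseteq J$. For $J=X$ this gives $|Y_p|\ge n$. Summing over $p\in J$ gives
$$|J|^2\le\sum_{\xi:\ H(\xi)\subseteq J}|H(\xi)|,$$
which also holds for $J=\emptyset$. Averaging over all subsets $J$ of $X$, we obtain
$$\frac{n(n+1)}4\le\sum_{\xi\in Y}|H(\xi)|\,2^{-|H(\xi)|}\le\frac{|Y|}2 .\qquad∎$$

Lemma 6 gives the lower bound in (2). For (3), the restrictions of a $\preceq$-faithful analysis are $\preceq$-faithful. If $X$ were infinite, each finite set $Y_p$ would therefore have at least $n$ elements for every $n$, which is impossible. ∎

## C Proofs from Section 4.3

*Proof of Theorem 4.* The axioms of $\mathsf{Log}$ are valid on partition models by Lemma 1, and the rules preserve validity. For (Ext), suppose $D\alpha$ holds at $w$. Then $\alpha$ is constant on each cell of $\Pi_w$, and so is any atom with the same truth set.

For completeness we use the canonical model of [11, Appendix B], which has the following property. Let $\Gamma_0$ be maximal $\mathsf{Log}$-consistent, and put $\Sigma=\{\varphi:\boxplus\varphi\in\Gamma_0\}$. Then the maximal $\mathsf{Log}$-consistent extensions of $\Sigma$ are the worlds of a problem-sensitive model in which each world satisfies exactly its members.

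Extend a given set consistent in $\mathsf{Log}+(\mathrm{Ext})$ to a maximal such set $\Gamma_0$. It is also maximal $\mathsf{Log}$-consistent. By necessitation, every instance of (Ext) holds at every world of its canonical model.

Let $U\subseteq2^{\mathsf{Prop}}$ be the set of assignments that occur in this model. It is closed in the product topology. Indeed, if every finite part of $u$ occurs, then $\Sigma$ together with the literals true under $u$ is consistent, and so extends to a world.

We now use the argument for Beth's definability theorem in propositional logic. Suppose that $q\notin A(w)$, but that no two worlds agreeing on $A(w)$ differ on $q$. Then the sets $\{u\in U:u(q)=1\}$ and $\{u\in U:u(q)=0\}$ have disjoint compact projections to $2^{A(w)}$. Some clopen set includes the first projection and misses the second. That set is defined by a Boolean formula $\alpha$ with $Var(\alpha)\subseteq A(w)$. So $\boxplus(q\leftrightarrow\alpha)\wedge D\alpha\wedge\neg Dq$ holds at $w$, contradicting (Ext).

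Hence Lemma 2 applies to the identity analysis with $Z_w=\{u_w\}$, and it yields a partition model satisfying $\Gamma_0$. ∎

*Proof of Theorem 5.*

**Problem-sensitive models.** Replace each $D\alpha$ by $\bigwedge_{p\in Var(\alpha)}d_p$, where the $d_p$ are fresh atoms. Since the function $A$ is arbitrary, a formula is satisfiable iff its translation is $\mathsf{S5}$-satisfiable. The latter problem is in NP [12]. Hardness is inherited from propositional logic.

**Partition models: the upper bound.** We use type elimination [14]. Let $X$ be the set of atoms of the input $\varphi$. A *type* is a pair $(u,A)$ with $u\in2^X$ and $A\subseteq X$. The type of a world records its assignment and the atoms $p\in X$ for which $Dp$ holds there.

Call a set $T$ of types *good* if, for all $(u,A)\in T$ and $q\in X\setminus A$, two types in $T$ have assignments that agree on $A$ and differ on $q$. The types occurring in a partition model form a good set. Conversely, a non-empty good set is the set of worlds of an evident problem-sensitive model. Lemma 2, applied to the identity analysis, turns this into a partition model with the same types.

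Good sets are closed under unions. So every set of types has a largest good subset, which can be found by repeatedly deleting the types that violate the condition.

Now run through all guesses of truth values for the subformulas $\boxplus\psi$ of $\varphi$. A guess gives every subformula a value at every type. Take the types at which $\psi$ is true for each $\boxplus\psi$ guessed true, and compute their largest good subset $T$. Accept if $\varphi$ is true at some type of $T$ and, for each $\boxplus\psi$ guessed false, $\psi$ is false at some type of $T$.

If the procedure accepts, induction on subformulas shows that the guess is correct in the model built from $T$, so $\varphi$ is satisfiable. If $\varphi$ has a model, then for the guess read off that model, $T$ contains all of its types, so the procedure accepts. The running time is $2^{O(|\varphi|)}$.

**Partition models: the lower bound.** Consider the following problem. The input is a string $c_0\in\{0,1\}^k$ and two Boolean formulas $\tau_1,\tau_2$ in $2k$ variables. The question is whether there is a set $G\subseteq\{0,1\}^k$ such that
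$$c_0\in G,\ \text{ and for all }c\in G\text{ and }j\in\{1,2\}\text{ there is }c'\in G\text{ with }\tau_j(c,c').\tag{2}$$

This problem is ExpTime-hard by the usual encoding of alternation (cf. [8]). ExpTime equals alternating polynomial space [4]. We may assume that the machine halts on all branches and that each non-halting configuration has two successors. Code configurations by strings of polynomial length $k$, with $c_0$ the initial one. Let $\tau_j(c,c')$ say that one of the following holds:

- $c$ is accepting and $c'=c$;
- $c$ is existential and $c'$ is a successor of $c$;
- $c$ is universal and $c'$ is the $j$th successor of $c$.

These formulas can be written in polynomial time. If the machine accepts, the reachable configurations from which it accepts form a set satisfying (2). Conversely, given (2), induction on the remaining running time shows that it accepts from every reachable member of $G$.

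We reduce this problem to satisfiability. Use atoms $e_i,q_j,x^0_{ji},x^1_{ji}$ for $1\le i\le k$ and $j\in\{1,2\}$. Call the value of $\vec e$ at a world its *label*. Let $\theta_j$ be the conjunction of
$$\neg Dq_j\wedge\bigwedge_i\big((e_i\to Dx^0_{ji})\wedge(\neg e_i\to Dx^1_{ji})\big),\tag{3}$$
$$\neg q_j\to\bigwedge_i(\neg x^0_{ji}\wedge\neg x^1_{ji}),\tag{4}$$
$$q_j\to\Big(\bigwedge_i(x^0_{ji}\leftrightarrow\neg x^1_{ji})\wedge\tau_j(x^1_{j1},\dots,x^1_{jk},\vec e\,)\Big).\tag{5}$$
Let $\Phi$ say that the label is $c_0$ and that $\boxplus(\theta_1\wedge\theta_2)$.

Suppose $\Phi$ has a partition model, and let $G$ be its set of labels. Take a world $w$ with label $c$, and fix $j$. By (3), some cell of $\Pi_w$ contains a world $v$ where $q_j$ is true and a world $v'$ where it is false. Also by (3), each $x^{1-c_i}_{ji}$ is constant on that cell. It is false at $v'$ by (4), hence false at $v$. By (5), each $x^1_{ji}$ has value $c_i$ at $v$, and the label $c'$ of $v$ satisfies $\tau_j(c,c')$. So $G$ satisfies (2).

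Conversely, let $G$ satisfy (2). Take a world $*$ and worlds $(c,j)$ for $c\in G$ and $j\in\{1,2\}$, with $R$ universal.

- At $*$, the label is $c_0$ and all $q$- and $x$-atoms are false.
- At $(c,j)$, the label is some $c'\in G$ with $\tau_j(c,c')$. The true $q$- and $x$-atoms are $q_j$ and the atoms $x^{c_i}_{ji}$.
- At a world with label $c$, the partition has $\{*,(c,1),(c,2)\}$ as its only non-singleton cell.

On that cell both $q_1$ and $q_2$ vary, while every $x^{1-c_i}_{ji}$ is false throughout. So (3) holds everywhere, and (4) and (5) hold by construction. Thus $\Phi$ is true at $*$. This proves part 1.

**Large models.** Let both $\tau_j$ say that $c'=c+1\bmod2^k$. This takes $O(k)$ symbols: the lowest bit changes, and bit $i+1$ changes iff bit $i$ changes from $1$ to $0$. The only set satisfying (2) is then $\{0,1\}^k$. So $\Phi$ has partition models, and each of them contains all $2^k$ labels.

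On the other hand, $\Phi$ holds in the problem-sensitive model whose only world is $*$, with $A(*)$ the set of all $x$-atoms. This proves part 2. ∎
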